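# A Short Proof of the Lipschitz Continuity of inf-Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(u,x)$ be proper, lower semicontinuous and level-bounded in $x$ locally uniformly in $u$. Wets proved that if $u\mapsto f(u,\cdot)$ is locally epi-sub-Lipschitz continuous, then $p(u)=\inf_x f(u,x)$ is locally Lipschitz continuous on its effective domain. We prove this directly from the definitions, without minimizers or any prior stability theorem. Under these hypotheses, $p(u)$ locally differs by a constant from the box-norm distance between one fixed point and the epigraph of $f(u,\cdot)$. That distance is Lipschitz continuous by assumption.

**Keywords:** inf-projection, marginal function, epigraph, distance function, sub-Lipschitz continuity

## 1. Introduction

Take a family of mathematical programs indexed by a parameter $u\in\mathbb R^m$:

$$\min\ f_0(u,x)\quad\text{subject to}\quad x\in F(u)\subset\mathbb R^n .$$

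Setting $f(u,x)=f_0(u,x)$ for feasible $x$, and $f(u,x)=\infty$ for all other $x$, turns the family into a single function $f:\mathbb R^m\times\mathbb R^n\to\bar{\mathbb R}$. The optimal value is the *inf-projection*

$$p(u)=\inf_x f(u,x),$$

and $\operatorname{dom}p=\{u\mid p(u)<\infty\}$. For $f$ proper, lower semicontinuous (lsc) and level-bounded in $x$ locally uniformly in $u$, Wets [9, Theorem 3.4] showed that $p$ is locally Lipschitz continuous on $\operatorname{dom}p$ whenever the epigraphs of the functions $f(u,\cdot)$ depend on $u$ in a locally sub-Lipschitz way.

His proof has two stages. First, the stability theory of parametric minimization [6, Theorems 1.17 and 7.41] supplies minimizers, together with local bounds on them and on $p$. Second, for each pair of parameters, a minimizing point of either epigraph is matched with a nearby point of the other, and their heights are compared. The second stage belongs to a line of estimates that goes back to the epigraphical distance of Attouch and Wets [1]. A general form is Royset's bound on the difference of two infima [8, Proposition 2.2]. It still needs the first stage in some form, since it assumes bounds on both infima and on near-minimizers of both functions. Other Lipschitz criteria for optimal values rely on generalized differentiation [4] or on sequences of minimizers [3, Theorem 4.12].

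The proof below uses neither stage. Sub-Lipschitz continuity says that distances from fixed points to the epigraph are Lipschitz in $u$. We show that, locally and up to a constant, $p$ *is* one of these distances. The only outside fact used is that a real-valued lsc function on a compact set is bounded below.

The tools are familiar ones. Rockafellar [5] studied Lipschitz properties of set-valued mappings through their distance functions. Lassonde [2, Theorem 4.1] relates infima over balls to gaps between horizontal discs and epigraphs, in order to characterize Wijsman convergence. The elementary distance formula (3.2) is not claimed as new. The contribution here is the exact local representation of $p$ and its use as a proof of Wets's theorem.

Section 2 recalls the definitions. Section 3 contains the proof and two consequences, and Section 4 gives examples.

## 2. The setting

The Euclidean norms on $\mathbb R^m$ and $\mathbb R^n$ are written $|\cdot|$. On $\mathbb R^{n+1}$ we use the *box norm*

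$$\|(x,\beta)\|=\max\{|x|,|\beta|\},$$

whose unit ball $\mathbb B^+$ is the one adopted in [9] for this theorem. For $C\subset\mathbb R^{n+1}$, put $d_C(z)=\inf_{w\in C}\|z-w\|$, with $d_\emptyset\equiv\infty$.

The function $f$ is *proper* if it never equals $-\infty$ and is finite somewhere. Its *epigraphical mapping* is

$$S_f(u)=\{(x,\beta)\in\mathbb R^n\times\mathbb R\mid f(u,x)\le\beta\}.$$

The set $S_f(u)$ is nonempty exactly when $u\in\operatorname{dom}p$, and it is closed when $f$ is lsc. The next two definitions are those of [9, Definitions 2.9, 3.1 and 3.3], written out.

**Definition 2.1** (level boundedness). The function $f$ is *level-bounded in $x$ locally uniformly in $u$* if, for each $\alpha\in\mathbb R$, every $\bar u\in\mathbb R^m$ has a neighborhood $V$ for which $\{(u,x)\mid u\in V,\ f(u,x)\le\alpha\}$ is bounded.

**Definition 2.2** (epi-sub-Lipschitz continuity). For lsc $f$, the mapping $S_f$ is *sub-Lipschitz continuous* on $U\subset\operatorname{dom}p$ if to each $\rho\ge0$ there corresponds $\kappa\ge 0$ with

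$$|d_{S_f(u)}(z)-d_{S_f(u')}(z)|\le\kappa|u-u'|\qquad\text{for all }u,u'\in U,\ \|z\|\le\rho. \tag{2.1}$$

The mapping $u\mapsto f(u,\cdot)$ is *locally epi-sub-Lipschitz continuous* if every $\bar u\in\operatorname{dom}p$ has a neighborhood $V$ such that this holds on $U=V\cap\operatorname{dom}p$.

## 3. Lipschitz continuity

**Theorem 3.1** (*local Lipschitz continuity*, [9, Theorem 3.4]). *Let $f:\mathbb R^m\times\mathbb R^n\to\bar{\mathbb R}$ be proper, lsc and level-bounded in $x$ locally uniformly in $u$. If $u\mapsto f(u,\cdot)$ is locally epi-sub-Lipschitz continuous, then $p$ is locally Lipschitz continuous relative to $\operatorname{dom}p$.*

**Proof:** Fix $\bar u\in\operatorname{dom}p$ and a real $\alpha>p(\bar u)$. Take a closed ball $V$ around $\bar u$ so small that $S_f$ is sub-Lipschitz continuous on $U=V\cap\operatorname{dom}p$ and the closed set $K=\{(u,x)\mid u\in V,\ f(u,x)\le\alpha\}$ is bounded. On this compact set the function $f(u,x)-|x|$ is real-valued and lsc, so for some $\tau\in\mathbb R$,

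$$\tau+|x|\le f(u,x)\qquad\text{for all }(u,x)\in K. \tag{3.1}$$

The part of $S_f(u)$ lying over $x$ is at distance $\max\{|x|,\,f(u,x)-\tau\}$ from $(0,\tau)$. Hence

$$q_\tau(u):=\tau+d_{S_f(u)}(0,\tau)=\inf_x\,\max\{\tau+|x|,\ f(u,x)\}. \tag{3.2}$$

The first expression is Lipschitz continuous on $U$, by (2.1). The second shows that $p\le q_\tau$. It also shows that $p(u)=q_\tau(u)$ whenever $u\in V$ and $p(u)<\alpha$, for then $p(u)$ is the infimum of $f(u,x)$ over the $x$ with $(u,x)\in K$, where the maximum equals $f(u,x)$ by (3.1).

In particular $q_\tau(\bar u)<\alpha$. By continuity, $p(u)\le q_\tau(u)<\alpha$ for all $u\in U$ near $\bar u$. On that relative neighborhood, $p$ therefore coincides with the Lipschitz function $q_\tau$. □

This completes the proof. Sub-Lipschitz continuity is sometimes stated with the Euclidean norm, or as an inclusion. The following remarks show that the argument covers both conventions.

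**Remark 3.2** (Euclidean norm). If (2.1) is read with Euclidean distances in $\mathbb R^{n+1}$, replace the point by a horizontal disc. Choose $r,\tau\in\mathbb R$ with $|x|\le r$ and $\tau\le f(u,x)$ on $K$, and put

$$q_\tau(u)=\tau+\inf_{|x|\le r}d_{S_f(u)}(x,\tau).$$

The nonnegative functions under the infimum share a Lipschitz constant on $U$, so $q_\tau$ is Lipschitz continuous there. No point of $S_f(u)$ has height below $p(u)$, so $p\le q_\tau$. For $(u,x)\in K$, the vertical segment from $(x,\tau)$ to $(x,f(u,x))$ gives $q_\tau(u)\le f(u,x)$, so $p(u)=q_\tau(u)$ whenever $u\in V$ and $p(u)<\alpha$. The last paragraph of the proof now applies unchanged.

**Remark 3.3** (inclusion form). Suppose that, in place of (2.1), each $\rho$ is only assumed to admit a $\kappa$ with

$$S_f(u)\cap\rho\mathbb B^+\subset S_f(u')+\kappa|u-u'|\,\mathbb B^+\qquad\text{for all }u,u'\in U.$$

Keep $q_\tau$ as in (3.2) and take $\rho=|\tau|+\alpha-\tau$. If $u\in U$ and $q_\tau(u)<\alpha$, a point of $S_f(u)$ nearest to $(0,\tau)$ lies in $\rho\mathbb B^+$. The triangle inequality then gives $q_\tau(u')\le q_\tau(u)+\kappa|u-u'|$ for all $u'\in U$. Thus $\min\{q_\tau,\alpha\}$ is Lipschitz continuous on $U$, which is all that the last paragraph of the proof needs.

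We return to the box norm, with $q_\tau$ defined by (3.2). The proof used (2.1) at a single point $z$, and that much is also necessary.

**Corollary 3.4** (*a one-point criterion*). *Let $f$ be proper, lsc and level-bounded in $x$ locally uniformly in $u$, and let $\bar u\in\operatorname{dom}p$. There is $\bar\tau\in\mathbb R$ such that the following hold for every $\tau\le\bar\tau$, with neighborhoods and continuity taken relative to $\operatorname{dom}p$.*

(a) *If $p$ or $q_\tau$ is upper semicontinuous at $\bar u$, then $p=q_\tau$ near $\bar u$.*

(b) *The function $p$ is Lipschitz continuous near $\bar u$ if and only if $u\mapsto d_{S_f(u)}(0,\tau)$ is.*

**Proof:** Choose $\alpha$, $V$ and $K$ as before, requiring only that $K$ be bounded, and let $\bar\tau$ satisfy (3.1). Every $\tau\le\bar\tau$ satisfies it too. So $p\le q_\tau$, with equality on $\{u\in V\mid p(u)<\alpha\}$, a set that contains $\bar u$. Upper semicontinuity of either function at $\bar u$ makes this set a relative neighborhood of $\bar u$. This proves (a), and (b) follows. □

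The same formula gives the global statement [9, Corollary 3.5].

**Corollary 3.5** (*global Lipschitz continuity*). *Let $f:\mathbb R^m\times\mathbb R^n\to\bar{\mathbb R}$ be any function for which the inequality in (2.1) holds, with one constant $\kappa$, for all $u,u'\in\operatorname{dom}p$ and all $z\in\mathbb R^{n+1}$. Then either $p\equiv-\infty$ on $\operatorname{dom}p$, or $p$ is finite and Lipschitz continuous there with constant $\kappa$. The first case is excluded if $f$ is proper, lsc and level-bounded in $x$ locally uniformly in $u$.*

**Proof:** Formula (3.2) holds for every $f$ and $\tau$, and it shows that $q_\tau(u)$ decreases to $p(u)$ as $\tau\to-\infty$. Passing to the limit in $q_\tau(u')\le q_\tau(u)+\kappa|u-u'|$ yields

$$p(u')\le p(u)+\kappa|u-u'|\qquad\text{for all }u,u'\in\operatorname{dom}p,$$

which gives the two alternatives. Under the additional hypotheses, (3.1) gives $p(\bar u)\ge\tau>-\infty$ at any $\bar u\in\operatorname{dom}p$. □

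## 4. Examples

In each example $m=n=1$. The first shows that the criterion of Corollary 3.4 can hold when the epi-sub-Lipschitz hypothesis of Theorem 3.1 fails.

**Example 4.1** (one distance is enough). Let $f(u,x)=0$ if $0\le x\le\sqrt{|u|}$, and $f(u,x)=\infty$ otherwise. Then $u\mapsto d_{S_f(u)}(0,\tau)$ is Lipschitz continuous for every $\tau\le0$, but $S_f$ is not sub-Lipschitz continuous on any neighborhood of $0$.

**Detail.** The function $f$ is proper, lsc and level-bounded in $x$ locally uniformly in $u$, and $p\equiv0$. For $\tau\le0$ one has $d_{S_f(u)}(0,\tau)=-\tau$. However, $d_{S_f(u)}(1,0)=1-\sqrt{|u|}$ for $|u|\le1$. □

**Example 4.2** (the role of the norm). Let $f(u,x)=0$ if $x=u$, and $f(u,x)=\infty$ otherwise, so that $p\equiv0$. A single point represents $p$ near $0$ in the box norm, but $(0,\tau)$ does not do so in the Euclidean norm. This is why Remark 3.2 uses a disc.

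**Detail.** For $\tau<0$, the box distance from $(0,\tau)$ to $S_f(u)$ is $\max\{|u|,-\tau\}$, which is constant near $u=0$. The Euclidean distance is $\sqrt{u^2+\tau^2}$, which is not. □

**Example 4.3** (the role of level boundedness). Let $f(u,x)=\max\{ux,-1\}$, a parametric version of an example in [7, Section 3]. Every $q_\tau$ with $\tau\le0$ is Lipschitz continuous, yet $p$ is discontinuous at $0$. So level boundedness cannot simply be dropped from Corollary 3.4.

**Detail.** One has $p(0)=0$ and $p(u)=-1$ for $u\ne0$. For $\tau\le0$, formula (3.2) gives

$$q_\tau(u)=\max\Big\{-1,\ \frac{\tau|u|}{1+|u|}\Big\}.$$

The level sets of $f(0,\cdot)$ at heights $\alpha>0$ are the whole line, so no $\tau$ satisfies (3.1). □
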